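\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\theoremstyle{plain}
\newtheorem{teo}[de]{Theorem}
\newtheorem{lem}[de]{Lemma}
\newtheorem{cor}[de]{Corollary}
\theoremstyle{remark}
\newtheorem{oss}[de]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ang}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Cram\'er-Rao bounds without unbiasedness]{Functional Cram\'er-Rao bounds without unbiasedness, and Stein estimators for adapted drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

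\begin{document}

\begin{abstract}
We study the estimation of an adapted drift of a Brownian motion on $[0,T]$, with risk in $L^p$, $W^{\alpha,p}$ or $H^1_0$. We compute the least risk at each drift under any bound on the bias, and we prove a sharp Cram\'er-Rao inequality valid for all estimators. It follows that no super-efficient estimator exists: when its risk is finite, the observed path is the unique minimax estimator. A similar admissibility result holds for counting processes. The Stein effect does persist for drifts whose derivative is $\Lambda$-Lipschitz in the past of the observation, and the best gain at the origin in $W^{\alpha,2}$ has order $T\Lambda^{2\alpha-1}$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the estimation of the drift $u$ of a Brownian motion from one path $X$, observed on $[0,T]$, when $u$ may be an adapted process. In this setting N.\ Privault and A.\ R\'eveillac \cite{PR08} proved that, for $L^2$ risks, $X$ is minimax and attains a Cram\'er-Rao bound for unbiased adapted estimators. E.\ Musta, M.\ Pratelli and D.\ Trevisan \cite{MPT17} carried the problem to the Sobolev scale. Their main results are a Cram\'er-Rao inequality in $W^{\alpha,2}$, again attained by $X$, and the fact that unbiased estimators have infinite risk in $H^1_0$ and in $W^{\alpha,2}$ for $\alpha\ge1/2$. In $W^{\alpha,p}$ with $p\neq2$, their bound is smaller than the risk $\rho$ of $X$ by a constant factor.

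Both articles also construct biased estimators with risk everywhere below $\rho$, in the tradition of \cite{JS61,Ste81,BW83}. Their explicit examples need a deterministic drift, and the extension to stochastic shifts is left open in \cite[Section 5]{MPT17}. This suggests a question: on the space of adapted drifts, how much of the Cram\'er-Rao bound survives if we allow for a bias?

We first allow a bias of norm at most $b$. The least risk at any given drift is then exactly $\E[(\|B\|-b)_+^p]$, where $B$ is a Brownian motion (Theorem \ref{teo:bias}). For $b=0$ this gives the bounds of \cite{MPT17}, with the best constant for every $p$. It also shows that a finite risk in $H^1_0$, or in $W^{\alpha,p}$ with $\alpha\geq 1/2$, at a single drift forces the bias to be unbounded. For non-random parameters, lower bounds under constraints on the bias go back to \cite{LB93,Low95}, and a general theory is developed in \cite{DS23}. Here an exact answer is possible because of the size of the parameter space.

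Our main result, Theorem \ref{teo:main}, makes no assumption on the estimator. For a quadratic risk $R$, it implies that every estimator $\xi$ and every drift $u$ satisfy the sharp inequality
\[
R(u,\xi)+\sup_v R(v,\xi)\ \ge\ 2\rho+2\,\E^u[\,\|\xi-X\|^2\,].
\]
Thus any gain over the Cram\'er-Rao bound at one drift is paid for by a larger loss at another. In particular $X$ is admissible, although the parameter is infinite-dimensional, and the question of \cite{MPT17} has a negative answer on the full parameter space. The proof uses a one-parameter Gaussian mixture of drifts under which the observation has exactly the law it has under $u$, while the noise has almost changed sign. The same device gives a formula for the maximal risk of any function of $X$ (Theorem \ref{teo:formula}).

Finally, we locate the point where the Stein effect is lost. Adding one unbounded mean-reversion parameter to the deterministic model already destroys it (Theorem \ref{teo:ou}). On the other hand, super-efficient estimators exist for stochastic shifts that react to the past of $X$ with Lipschitz constant at most $\Lambda$, and we find the order of the best gain as $\Lambda\to\infty$ (Theorem \ref{teo:lip}).

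Section \ref{sec:bias} fixes the notation and treats estimators with bounded bias. The main inequality is proved in Section \ref{sec:main}, and the maximal risk is computed in Section \ref{sec:max}. Section \ref{sec:count} is devoted to counting processes and Section \ref{sec:stein} to Stein estimators.

\section{Drift estimation with bounded bias}\label{sec:bias}

Let $T>0$ and let $X$ be an $(\F_t)$-Brownian motion on $(\Omega,\F,(\F_t)_{t\in[0,T]},\p)$. All filtrations satisfy the usual conditions. A \emph{shift} is a process $u_t=\int_0^t\dot u_s\,ds$, with $\dot u$ progressively measurable and a.s.\ in $L^2(0,T)$. For a shift $u$ and a Brownian motion $W$ we write
\[
\Ex(u,W):=\exp\Big(\int_0^T\dot u_s\,dW_s-\frac12\int_0^T\dot u_s^2\,ds\Big).
\]
The parameter space $\Theta$ consists of the shifts with $\E[\Ex(u,X)]=1$. Under $\p^u:=\Ex(u,X)\,\p$, the process $X^u:=X-u$ is a Brownian motion. If $u\in\Theta$ and $w$ is a shift, then $\Ex(u+w,X)=\Ex(u,X)\Ex(w,X^u)$, so that
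\begin{equation}\label{eq:compose}
\E^u[\,\Ex(w,X^u)\,]=1\quad\Longrightarrow\quad u+w\in\Theta\ \text{ and }\ \p^{u+w}=\Ex(w,X^u)\,\p^u .
\end{equation}

Let $p\in(1,\infty)$ and $\alpha\in(0,1)$. We denote by $\|f\|^p$ any one of the energies
\[
\int_0^T|f_t|^p\,\mu(dt),\qquad \int_0^T\!\!\int_0^T\frac{|f_t-f_s|^p}{|t-s|^{1+\alpha p}}\,ds\,dt,\qquad \int_0^T|\dot f_t|^2\,dt,
\]
which correspond to $L^p(\mu)$, $W^{\alpha,p}$ and $H^1_0$. Here $\mu$ is a finite Borel measure with $\mu((0,T])>0$, and it is Lebesgue measure in the last two cases. In the third case $p=2$, and the energy is $+\infty$ unless $f=\int_0^\cdot\dot f_s\,ds$ a.e.

Let $L^0$ be the Polish space of $\mu$-classes of Borel functions, with convergence in measure. Each $\|\cdot\|$ is a seminorm on $L^0$ with values in $[0,\infty]$. It is lower semicontinuous, by Fatou's lemma in the first two cases and by compactness of the balls in the third. We shall also use that, by Jensen's inequality, the average $f_I$ of $f$ on an interval $I$ satisfies
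\begin{equation}\label{eq:poincare}
\int_I|f_t-f_I|^p\,dt\le |I|^{\alpha p}\int_I\int_I\frac{|f_t-f_s|^p}{|t-s|^{1+\alpha p}}\,ds\,dt .
\end{equation}

\begin{de}
An \emph{estimator} is a measurable process $\xi$ on $\Omega\times[0,T]$, regarded as a random element of $L^0$. Its \emph{risk} and \emph{maximal risk} are
\[
R(u,\xi):=\E^u[\,\|\xi-u\|^p\,],\qquad R^*(\xi):=\sup_{v\in\Theta}R(v,\xi).
\]
Its \emph{bias} at $v$ is $\beta^v_t:=\E^v[\xi_t-v_t]$, provided that $\xi_t-v_t$ is $\p^v$-integrable for $\mu$-a.e.\ $t$. We put $\bias(\xi):=\sup_{v\in\Theta}\|\beta^v\|$, with $\bias(\xi):=\infty$ if some $\beta^v$ is undefined.
\end{de}

The estimator $X$ has constant risk $\rho:=\E[\|B\|^p]$, where $B$ always denotes a Brownian motion. Let $c_p$ be the $p$-th absolute moment of a standard Gaussian variable. In $W^{\alpha,p}$ with $\alpha<1/2$ we have
\[
\rho=\frac{2\,c_p\,T^{1+\kappa}}{\kappa(1+\kappa)},\qquad \kappa:=p\Big(\frac12-\alpha\Big),
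\]
whereas $\rho=\infty$ for $\alpha\ge1/2$ and in $H^1_0$. The known bounds \cite[Remark 2.4 and Theorems 2.5, 2.9, 2.10]{MPT17} can be summarized as follows, with $q=p/(p-1)$.

\begin{teo}[Musta, Pratelli, Trevisan]\label{teo:mpt}
If $\xi$ is unbiased, then $R(u,\xi)\ge \rho/(c_p\,c_q^{p/q})$ for every $u\in\Theta$.
\end{teo}

The denominator equals $1$ for $p=2$ and is larger otherwise. Our first result removes it and replaces unbiasedness by an arbitrary bound on the bias.

\begin{teo}[Cram\'er-Rao inequality with bounded bias]\label{teo:bias}
For every $u\in\Theta$ and $b\in[0,\infty)$,
\[
\min\{\,R(u,\xi):\ \bias(\xi)\le b\,\}=\E\big[\,(\|B\|-b)_+^p\,\big].
\]
In particular, in $H^1_0$ and in $W^{\alpha,p}$ with $\alpha\ge1/2$, an estimator with $\bias(\xi)<\infty$ has infinite risk at every drift.
\end{teo}

The point is that a constraint on the bias at all adapted drifts becomes a constraint on paths.

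\begin{lem}\label{lem:bias}
Let $K\subseteq L^0$ be closed and convex, and assume that $\beta^v$ is defined and belongs to $K$ for every $v\in\Theta$. Then, for each $u\in\Theta$, there is a $K$-valued random variable $\eta$ such that $R(u,\xi)\ge\E^u[\|X^u+\eta\|^p]$.
\end{lem}

\begin{proof}
Put $g:=\xi-X$, so that $\beta^v_t=\E^v[g_t]$. The measure $\mu'(dt):=(1+\E^u[|g_t|])^{-1}\mu(dt)$ is equivalent to $\mu$. The separable Banach space $E:=L^1(\mu')$ embeds continuously in $L^0$, and $g$, $X^u$ are Bochner integrable in $E$ under $\p^u$. Let $\eta:=\E^u[\,g\,|\,X^u]$. Since $\xi-u=X^u+g$, the stated inequality is the conditional Jensen inequality for the convex lower semicontinuous function $\|\cdot\|^p$ on $E$.

To see that $\eta\in K$, take $A\in\sigma(X^u)$ with $\p^u(A)>0$ and $\veps\in(0,1)$. The density $M:=\veps+(1-\veps)1_A/\p^u(A)$ is bounded above and away from zero. By It\^o's representation theorem, $M=\Ex(w,X^u)$ for some shift $w$, and \eqref{eq:compose} gives $\E^u[Mg]=\beta^{u+w}\in K$. Letting $\veps\to0$ we obtain $\E^u[\,\eta\,|\,A]\in K$. Now $K\cap E$ is a countable intersection of closed half-spaces of $E$. If the event that $\eta$ lies outside one of them had positive probability, choosing it as $A$ would give a contradiction.
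\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:bias}]
The lemma with $K=\{f:\|f\|\le b\}$ gives the lower bound, because $\|X^u+\eta\|\ge(\|X^u\|-b)_+$. If $\rho=\infty$ the bound is infinite, and it is attained by $X$. If $\rho<\infty$, consider
\[
\xi:=X-\min\{1,\,b/\|X^u\|\}\,\tilde X^u,
\]
where $\tilde X^u=X^u$ in the case of $L^p(\mu)$, and $\tilde X^u$ is $X^u$ minus its time average in the case of $W^{\alpha,p}$. Then $\|\xi-X\|\le b$, and $\xi-X$ is bounded in $L^p(\mu)$, using \eqref{eq:poincare} in the second case. Hence every $\beta^v$ is defined and $\|\beta^v\|\le b$. Finally, $\|\xi-u\|=(\|X^u\|-b)_+$.
\end{proof}

\begin{oss}
For unbiased estimators, deterministic perturbations of $u$ are enough. Indeed, if $\E^u[g_t\,\Ex(h,X^u)]=0$ for every $h\in H^1_0$, uniqueness of Laplace transforms gives $\eta_t=0$. This is the classical completeness argument of Lehmann and Scheff\'e \cite{LS50}. Thus $R(u,\xi)\ge\rho$ also holds on the smaller parameter spaces allowed in \cite{MPT17}, and $X$ is a best unbiased estimator for every $p$. The gap in Theorem \ref{teo:mpt} comes only from the use of H\"older's inequality.
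\end{oss}

\begin{oss}
Bias and risk may be measured in different norms. If $|\beta^v|\le b$ a.e.\ for every $v\in\Theta$, with $b>0$, Lemma \ref{lem:bias} gives
\[
\E^u\big[\,\|\xi-u\|_{H^1_0}^2\,\big]\ge\E\Big[\min\big\{\|h\|^2_{H^1_0}:\ \textstyle\sup_t|h_t-B_t|\le b\big\}\Big].
\]
Equality holds when $\xi-u$ is the minimizer associated with $X^u$. The right hand side is the mean energy of the Brownian taut string. By \cite{LS15} it is asymptotic to a constant times $T/b^2$ as $b\to0$; the constant is computed in \cite{LP24}.
\end{oss}

\section{Cram\'er-Rao bounds for arbitrary estimators}\label{sec:main}

We now drop every condition on the bias. The estimator need not be adapted, nor even a function of $X$.

\begin{teo}[Cram\'er-Rao inequality without unbiasedness]\label{teo:main}
For every estimator $\xi$ and every $u\in\Theta$,
\begin{equation}\label{eq:reflect}
R^*(\xi)\ge\E^u\big[\,\|\xi-u-2X^u\|^p\,\big].
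\end{equation}
Consequently $R(u,\xi)^{1/p}+R^*(\xi)^{1/p}\ge2\rho^{1/p}$ and, if $p=2$,
\begin{equation}\label{eq:main}
R(u,\xi)+R^*(\xi)\ge2\rho+2\,\E^u\big[\,\|\xi-X\|^2\,\big].
\end{equation}
\end{teo}

\begin{cor}\label{cor:adm}
Let $\rho<\infty$. If $R(v,\xi)\le\rho$ for every $v\in\Theta$, then $\|\xi-X\|=0$ a.s. Hence $X$ is admissible and, up to processes of zero energy, it is the only minimax estimator.
\end{cor}

Integrals of smooth functions against continuous paths are defined below by integration by parts. For every continuous $f$, as $\lambda\to\infty$,
\begin{equation}\label{eq:small}
\sup_{t\le T}\Big|\int_t^Te^{-\lambda(s-t)}\,df_s\Big|\to0,\qquad \sup_{t\le T}\Big|\int_0^te^{-\lambda(t-s)}\,df_s\Big|\to0 .
\end{equation}
Indeed, the first integral equals $\int_0^\infty e^{-r}(f_{(t+r/\lambda)\wedge T}-f_t)\,dr$ and $f$ is uniformly continuous. The second is treated in the same way.

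The drifts in the next lemma are those that appear when a Brownian filtration is enlarged by the Wiener integral $\int_0^\infty e^{-\lambda s}dW_s$. Enlargements of this kind are classical \cite{Jac85,JY90}. We use them as priors and let $\lambda\to\infty$. Write $\nu_\lambda$ for the law $N(0,1/(2\lambda))$.

\begin{lem}\label{lem:reflect}
Let $W$ be a Brownian motion on a filtered space with probability $\Q$, let $I=[a,c]\subseteq[0,T]$ and $\lambda>0$. For $z\in\R$, define a shift $w^z$ by
\[
\dot w^z_t:=2\lambda\,Y^z_t\,1_I(t),\qquad Y^z_t:=e^{\lambda(t-a)}z-\int_a^te^{\lambda(t-s)}\,dW_s,
\]
and put $M^z:=\Ex(w^z,W)$.
\begin{enumerate}
\item[(i)] For every $z$, $\E_\Q[M^z]=1$.
\item[(ii)] Under $M^z(\omega)\,\Q(d\omega)\,\nu_\lambda(dz)$, the pair $(\omega,y)$ with $y:=Y^z_c(\omega)$ has law $\Q\otimes\nu_\lambda$, and
\begin{equation}\label{eq:backward}
Y^z_t=e^{-\lambda(c-t)}y+\int_t^ce^{-\lambda(s-t)}\,dW_s,\qquad t\in I.
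\end{equation}
\item[(iii)] If $I=[0,T]$, then for every $L^0$-valued random variable $\chi$,
\[
\liminf_{\lambda\to\infty}\int\E_\Q\big[\,M^z\,\|\chi-w^z\|^p\,\big]\,\nu_\lambda(dz)\ge\E_\Q\big[\,\|\chi-2W\|^p\,\big].
\]
\end{enumerate}
\end{lem}

\begin{proof}
On $I$ we have $dY^z=\lambda Y^z\,dt-dW$, so It\^o's formula gives
\[
d\big(\lambda t-\lambda (Y^z_t)^2\big)=2\lambda Y^z_t\,dW_t-2\lambda^2(Y^z_t)^2\,dt=\dot w^z_t\,dW_t-\tfrac12(\dot w^z_t)^2\,dt .
\]
The exponential local martingale of $w^z$ therefore equals $\exp(\lambda(t-a)+\lambda z^2-\lambda(Y^z_t)^2)$ for $t\in I$. It is bounded, which proves (i).

For fixed $\omega$, the map $z\mapsto y$ is affine with slope $e^{\lambda(c-a)}$. Hence
\begin{equation}\label{eq:change}
M^z(\omega)\,\nu_\lambda(dz)=\sqrt{\lambda/\pi}\;e^{-\lambda y^2}e^{\lambda(c-a)}\,dz=\nu_\lambda(dy).
\end{equation}
This identifies the law of $(\omega,y)$. Solving the equation for $Y^z$ backwards from time $c$ gives \eqref{eq:backward}.

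For (iii), the same equation yields $w^z_t=2W_t+2(Y^z_t-Y^z_0)$. By (ii), the integral in (iii) equals $\E[\|\chi-2W-2(Y-Y_0)\|^p]$. Here $\omega$ has law $\Q$, and $Y$ is given by \eqref{eq:backward} with $y=\zeta/\sqrt{2\lambda}$, for a standard Gaussian $\zeta$ independent of $\omega$. By \eqref{eq:small}, $Y\to0$ uniformly, almost surely. Lower semicontinuity and Fatou's lemma conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
Apply the lemma with $\Q=\p^u$, $W=X^u$ and $I=[0,T]$. By (i) and \eqref{eq:compose}, $u+w^z\in\Theta$ and
\[
\E^u\big[\,M^z\,\|\xi-u-w^z\|^p\,\big]=R(u+w^z,\xi)\le R^*(\xi).
\]
Then (iii), with $\chi=\xi-u$, gives \eqref{eq:reflect}. In terms of $g:=\xi-X$, we have shown that
\begin{equation}\label{eq:pm}
R(u,\xi)=\E^u\big[\,\|X^u+g\|^p\,\big],\qquad R^*(\xi)\ge\E^u\big[\,\|X^u-g\|^p\,\big].
\end{equation}
The other two statements follow from Minkowski's inequality and the parallelogram identity, both of which remain valid when infinite values are allowed.
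\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adm}]
By \eqref{eq:pm} with $u=0$, the variable $\|X+g\|^p+\|X-g\|^p-2\|X\|^p$ has non-positive mean. Strict convexity of $|\cdot|^p$, applied under the integral that defines the energy, shows that this variable is non-negative and vanishes only if $\|g\|=0$.
\end{proof}

\begin{oss}[Sharpness]
Let $p=2$, $\rho<\infty$, $u\in\Theta$ and $\xi=X-\veps X^u/\|X^u\|$, with $\veps>0$. Then $R(u,\xi)=\E[(\|B\|-\veps)^2]$, and $R^*(\xi)\le\E[(\|B\|+\veps)^2]$ by the triangle inequality. The two right hand sides add up to $2\rho+2\veps^2$. Thus \eqref{eq:reflect} and \eqref{eq:main} are attained at every $u$, for every value of $\E^u[\|\xi-X\|^2]$.
\end{oss}

\section{The maximal risk of an estimator}\label{sec:max}

Let $\C$ be the space of continuous paths starting from $0$, and let $\gamma$ be Wiener measure on it. In this section $\xi=X+g(X)$ for a Borel map $g:\C\to L^0$, so that $R(v,\xi)=\E^v[\|g(X)+X^v\|^p]$. The observation $X$ and the noise $X^v$ differ by a path in $H^1_0$. We show that this rigid constraint has no effect on the maximal risk.

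\begin{de}
A \emph{causal pair} $(S,B)$, on some filtered probability space, consists of a Brownian motion $B$ of the filtration and a continuous adapted process $S$ whose law is absolutely continuous with respect to $\gamma$.
\end{de}

\begin{teo}\label{teo:formula}
For every Borel map $g$,
\[
R^*(\xi)=\sup\big\{\,\E[\,\|g(S)+B\|^p\,]:\ (S,B)\text{ is a causal pair}\,\big\}.
\]
\end{teo}

The pair $(X,-X^u)$ under $\p^u$ gives back \eqref{eq:reflect}. We refer to \cite{ABZ20} for causal couplings and their relation to enlargements of filtrations. Their approximation by adapted maps is studied in \cite{Eme05,BL18,CL24}. Here the approximating maps have to be shifts, and $g$ is only measurable.

Pairs with independent components can be reached with very simple drifts. For $\Lambda\ge0$, let $\Theta_\Lambda$ be the set of shifts $\dot u_t=F(t,X)$, where $F$ is Borel, $F(\cdot,0)\in L^2(0,T)$ and
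\[
|F(t,x)-F(t,x')|\le\Lambda\sup_{s\le t}|x_s-x'_s|,\qquad t\in[0,T],\ x,x'\in\C.
\]
Thus $\Theta_0=H^1_0$. We have $\Theta_\Lambda\subseteq\Theta$: use \eqref{eq:compose} at the deterministic drift $\int_0^\cdot F(s,0)\,ds$, together with Bene\v{s}' linear growth criterion \cite[Corollary 3.5.16]{KS91}. Under $\p^u$, the path $X$ is the unique solution of
\begin{equation}\label{eq:sde}
X_t=X^u_t+\int_0^tF(s,X)\,ds,\qquad t\in[0,T].
\end{equation}
Let $\Theta_{\mathrm{OU}}$ be the set of drifts $\dot u_t=\lambda(h_t-X_t)$, with $\lambda>0$ and $h$ continuous and deterministic.

\begin{teo}[Ornstein-Uhlenbeck drifts]\label{teo:ou}
For every Borel map $g$,
\[
\sup_{v\in\Theta_{\mathrm{OU}}}R(v,\xi)\ge\esssup_{x}\,\E[\,\|g(x)+B\|^p\,],
\]
the essential supremum being taken with respect to $\gamma$.
\end{teo}

If $\rho<\infty$, symmetry and strict convexity show that the right hand side exceeds $\rho$ unless $\|g\|=0$ a.e. Hence, among functions of the observation, $X$ is already admissible on $\Theta_{\mathrm{OU}}$. For $p=2$ the right hand side is $\rho+\esssup\|g\|^2$.

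We prove this special case first. It rests on a linear transformation of two independent Brownian motions which is again a Brownian motion. Transformations with this property were studied by F\"ollmer, Wu and Yor \cite{FWY99}.

\begin{lem}\label{lem:track}
Let $S$, $W$, $\zeta$ be independent, where $S$ has law $f\gamma$ for a probability density $f$, $W$ is a Brownian motion and $\zeta$ is a standard Gaussian variable. Let $S^\lambda$ solve
\[
S^\lambda_t=W_t+\lambda\int_0^t\big(S_r+\lambda^{-1/2}\zeta-S^\lambda_r\big)\,dr .
\]
Then $g(S^\lambda)\to g(S)$ in probability as $\lambda\to\infty$.
\end{lem}

\begin{proof}
The process $U:=S+\lambda^{-1/2}\zeta-S^\lambda$ is given by
\[
U_t=e^{-\lambda t}\lambda^{-1/2}\zeta+\int_0^te^{-\lambda(t-s)}\,d(S-W)_s .
\]
By \eqref{eq:small}, $S^\lambda\to S$ uniformly, almost surely.

Suppose first that $f=1$. Then $U$ is a stationary Ornstein-Uhlenbeck process with variance $1/\lambda$, and $dS^\lambda=\lambda U\,dt+dW$. By It\^o's formula, $k(t):=\E[U_tS^\lambda_t]$ satisfies
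\[
k'=\lambda\,\E[U_t^2]-\lambda k-1=-\lambda k,\qquad k(0)=0,
\]
so $k=0$. It follows that $\E[(S^\lambda_t)^2]=t$, and that $\E[U_rS^\lambda_s]=e^{-\lambda(r-s)}k(s)=0$ for $r\ge s$. Hence $\E[S^\lambda_tS^\lambda_s]=s$ for $t\ge s$, and the centred Gaussian process $S^\lambda$ has law $\gamma$.

For general $f$ we deduce that, for every Borel set $A\subseteq\C$ and all $n$, $\lambda$, the event $\{S^\lambda\in A\}$ has probability at most $n\gamma(A)+\int_{\{f>n\}}f\,d\gamma$. The same bound holds for $S$. Given $\veps>0$, Lusin's theorem therefore provides a compact set on which $g$ is continuous, and which contains each of $S$, $S^\lambda$ with probability at least $1-\veps$, whatever $\lambda$. Uniform continuity of $g$ on this set gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:ou}]
Conditionally on $(S,\zeta)$, the pair $(S^\lambda,W)$ has the law of $(X,X^v)$ under $\p^v$, where $v\in\Theta_{\mathrm{OU}}$ corresponds to $\lambda$ and $h=S+\lambda^{-1/2}\zeta$. So the supremum is at least $\E[\|g(S^\lambda)+W\|^p]$. By the lemma and Fatou's lemma along an a.s.\ convergent subsequence, it is at least
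\[
\E[\,\|g(S)+W\|^p\,]=\int\E[\,\|g(x)+B\|^p\,]\,f(x)\,\gamma(dx).
\]
The density $f$ is arbitrary, and the result follows.
\end{proof}

For the general case we need to know that extra randomness in the drift does not increase the maximal risk. This is a form of Kuhn's equivalence between behavioural and mixed strategies \cite{Kuh53}.

\begin{lem}\label{lem:pure}
Let $W$ be a Brownian motion and $a$ a shift, on any space with filtration $(\G_t)$ and probability $\Q$. Then $\E_\Q[\|g(W+a)+W\|^p]\le R^*(\xi)$.
\end{lem}

\begin{proof}
Stopping $a$ when $\int_0^t\dot a_s^2\,ds$ reaches $n$ changes nothing on the event $\{\int_0^T\dot a_s^2\,ds<n\}$. By monotone convergence, we may assume that $\int_0^T\dot a_s^2\,ds$ is bounded. Then $S:=W+a$ is a $(\G_t)$-Brownian motion under $\Q_0:=\Ex(-a,W)\,\Q$, and the quantity to be bounded is
\[
J(a):=\E_{\Q_0}\big[\,\Ex(a,S)\,\|g(S)+S-a\|^p\,\big].
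\]
Keep $S$ and $\Q_0$ fixed, and approximate $\dot a$ in $L^2(\Q_0\otimes dt)$ by bounded adapted step processes $\dot a^n$. Along a subsequence, almost surely, $a^n\to a$ uniformly and $\Ex(a^n,S)\to\Ex(a,S)>0$. Hence $J(a)\le\liminf_n J(a^n)$. It is thus enough to bound $J(a)$ when $\dot a=\sum_{i=0}^{m-1}V_i1_{(t_i,t_{i+1}]}$, with $V_i$ bounded and $\G_{t_i}$-measurable.

Under $\Q_0$, the increments of $S$ after $t_i$ are independent of $\G_{t_i}$. So the conditional law of $V_i$ given $(S,V_0,\dots,V_{i-1})$ depends on $S$ only through $S_{\cdot\wedge t_i}$. Taking conditional quantile functions recursively, we find bounded Borel functions $\phi_i$ such that $(S,(V_i)_i)$ has the law of $(X,(\phi_i(X_{\cdot\wedge t_i},\theta))_i)$, where $X$ has law $\gamma$ and $\theta$ is independent and uniform on $[0,1]^m$. For fixed $\theta$, the formula $\dot v^\theta:=\sum_i\phi_i(X_{\cdot\wedge t_i},\theta)1_{(t_i,t_{i+1}]}$ defines an element of $\Theta$. By Fubini's theorem, $J(a)=\int R(v^\theta,\xi)\,d\theta\le R^*(\xi)$.
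\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:formula}]
Under $\p^v$ the pair $(X,X^v)$ is causal, which gives the inequality $\le$.

Conversely, let $(S,B)$ be a causal pair. Extend its space by an independent pair $(W,\zeta)$ as in Lemma \ref{lem:track}, with $\zeta$ known at time $0$, and call $\Q$ the resulting probability. Then $(B,W)$ is a planar Brownian motion and $S^\lambda-W$ is a shift. Fix $\lambda$, and apply Lemma \ref{lem:reflect} on $[0,T]$, with another parameter $\lambda'$, to the Brownian motion $\hat W:=(W-B)/\sqrt2$.

Since $d\langle W,\hat W\rangle_t=dt/\sqrt2$, Girsanov's theorem shows that $W-w^z/\sqrt2$ is a Brownian motion under $M^z\Q$. It differs from $S^\lambda$ by a shift, so Lemma \ref{lem:pure} gives
\[
\E_\Q\big[\,M^z\,\|g(S^\lambda)+W-w^z/\sqrt2\|^p\,\big]\le R^*(\xi).
\]
We integrate in $z$ and let $\lambda'\to\infty$, using Lemma \ref{lem:reflect}(iii) with $\chi=\sqrt2\,(g(S^\lambda)+W)$. As $W-\sqrt2\,\hat W=B$, the result is $\E_\Q[\|g(S^\lambda)+B\|^p]\le R^*(\xi)$. It remains to let $\lambda\to\infty$, using Lemma \ref{lem:track} and Fatou's lemma.
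\end{proof}

\section{Intensity estimation for counting processes}\label{sec:count}

In this section only, $X$ is the canonical counting process on $[0,T]$. The parameters are the compensators $u=\int_0^\cdot\dot u_s\,ds$, with $\dot u$ bounded, non-negative and predictable, and $\p^u$ is the law under which $X$ has intensity $\dot u$. This differs from the Cox model of \cite[Section 3]{MPT17}, where the intensity is known at time $0$, and the next result makes no claim about that model. The risk is computed in $W^{\alpha,2}$, with $\alpha\in(0,1/2)$.

\begin{teo}
Let $\xi=X+g(X)$, with $g$ Borel. If $R(u,\xi)\le R(u,X)$ for every $u$, then $\|g(X)\|=0$ a.s.\ under the standard Poisson law, and hence under every $\p^u$.
\end{teo}

We use Blyth's method \cite{Bly51}. The prior switches the intensity off as soon as the path leaves a prescribed pattern.

\begin{proof}
The choice $u=0$ shows that $\|g\|=0$ at the path without jumps. Fix $n\ge1$ and put $G(s):=\min\{1,\|g(\sum_i1_{[s_i,T]})\|^2\}$ for $0<s_1<\dots<s_n<T$. It suffices to show that $G(s)=0$ at every Lebesgue point $s$ of $G$.

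For small $\delta$, the intervals $J_i:=(s_i,s_i+\delta]$ are disjoint and contained in $[0,T]$. Let $N_i$ be the number of jumps in $J_i$, let $A_i:=\{N_1=\dots=N_i=1\}$, with $A_0$ the sure event, and put $r_i(t):=|J_i\cap[0,t]|/\delta$. Consider
\[
u:=\sum_{i=1}^ne^{\theta_i}\,1_{A_{i-1}}\,r_i ,
\]
where the $\theta_i$ are independent with laws $N(0,\sigma_i^2)$, $\sigma_i\ge1$. Let $\bar\E$ denote expectation under the joint law of $(\theta,X)$. The event $A_i$ has probability $p_1\cdots p_i$, where $p_i:=\bar\E[\exp(\theta_i-e^{\theta_i})]\ge c/\sigma_i$ for an absolute constant $c>0$.

With $D:=X-\sum_iN_ir_i$, we have a.s.
\[
X-u=D+\sum_i1_{A_{i-1}}(N_i-e^{\theta_i})\,r_i .
\]
Every interval $J$ satisfies $\|1_J\|^2\le C_\alpha|J|^{1-2\alpha}$, and $r_i$ is the average of $1_{[t,T]}$ over $t\in J_i$. Hence $\|r_i\|\le C$ and $\|D\|\le C\delta^{1/2-\alpha}X_T$, with $C=C(\alpha,T)$. The law of $X_T$ has a finite second moment and does not depend on $\delta$. So $\bar\E[\|X-u\|^2]$ is finite, and $\bar\E[\|D\|^2]\to0$ as $\delta\to0$. Averaging the hypothesis over $\theta$, we find that $\bar\E[\|g\|^2]$ is finite and at most $-2\,\bar\E[\ang{g,X-u}]$.

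On $A_{i-1}$, the conditional density of $\theta_i$ given $X$ is proportional to $\exp(N_i\theta-e^\theta-\theta^2/(2\sigma_i^2))$. Its derivative has integral zero, so $\bar\E[N_i-e^{\theta_i}\,|\,X]=\sigma_i^{-2}\,\bar\E[\theta_i\,|\,X]$ on that event. Since $\theta_i$ is independent of $A_{i-1}$, the Cauchy-Schwarz inequality gives
\[
\bar\E[\|g\|^2]^{1/2}\le2\,\bar\E[\|D\|^2]^{1/2}+2C\sum_i\sigma_i^{-1}(p_1\cdots p_{i-1})^{1/2}.
\]
Given $A_n$, the jump times are uniform on $J_1\times\dots\times J_n$. Thus $\bar\E[\|g\|^2]$ is at least $p_1\cdots p_n$ times the average of $G$ on this cube. Letting $\delta\to0$, we get
\[
G(s)^{1/2}\le2C\sum_i\sigma_i^{-1}(p_i\cdots p_n)^{-1/2}\le C'\sum_i\Big(\frac{\sigma_{i+1}\cdots\sigma_n}{\sigma_i}\Big)^{1/2},
\]
with $C'=C'(n,\alpha,T)$. For $\sigma_i=L^{2^{n-i}}$ every ratio equals $1/L$, and we let $L\to\infty$.
\end{proof}

\section{Super-efficient estimators for Lipschitz drifts}\label{sec:stein}

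We return to Brownian motion, with risk in $W^{\alpha,2}$ for $\alpha\in[0,1/2)$, where $\alpha=0$ stands for $L^2(0,T)$. Super-efficient estimators exist on $\Theta_0$ by \cite{PR08,MPT17}. By Theorem \ref{teo:ou}, no function of $X$ is super-efficient on all the classes $\Theta_\Lambda$ at once. The next theorem describes the transition.

\begin{teo}\label{teo:lip}
Let $\alpha\in[0,1/2)$ and $\Lambda\ge1/T$.
\begin{enumerate}
\item[(i)] There is an estimator $\xi$, a function of $X$, such that $R(u,\xi)<\rho$ for every $u\in\Theta_\Lambda$ and
\[
\rho-R(0,\xi)\ge\frac{T\Lambda^{2\alpha-1}}{480\,\pi^2}.
\]
\item[(ii)] If an estimator $\xi$ satisfies $R(v,\xi)\le\rho$ for every $v\in\Theta_\Lambda$, then
\[
\rho-R(u,\xi)\le C_\alpha\,T\Lambda^{2\alpha-1}\qquad\text{for every }u\in\Theta_{\Lambda/30},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{enumerate}
\end{teo}

For (i), we apply James-Stein shrinkage and Stein's integration by parts \cite{JS61,Ste81} on intervals too short for the drift to react.

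\begin{proof}[Proof of (i)]
Divide $[0,T]$ into $n:=\lceil5\Lambda T\rceil$ intervals $I_j=[t_{j-1},t_j]$ of equal length $\delta$, so that $1/6\le\Lambda\delta\le1/5$. The functions
\[
\varphi_{jk}(t):=\sqrt{2/\delta}\,\sin\big(k\pi(t-t_{j-1})/\delta\big)\,1_{I_j}(t),\qquad 1\le j\le n,\quad 1\le k\le4,
\]
are orthonormal in $L^2(0,T)$. If $\varphi=\sum a_{jk}\varphi_{jk}$, then $\varphi'$ has mean zero on each $I_j$ and $\|\varphi'\|_{L^2}\le4\pi|a|/\delta$. Using \eqref{eq:poincare} on each $I_j$ when $\alpha>0$, we obtain
\[
\Big|\int_0^T\varphi'(t)\,h_t\,dt\Big|\le4\pi\delta^{\alpha-1}\,|a|\,\|h\|
\]
for every $h$ of finite energy. By the Riesz theorem (modulo constants if $\alpha>0$), there are functions $e_{jk}$ such that $\ang{e_{jk},h}=-\int\varphi_{jk}'h\,dt$ and
\begin{equation}\label{eq:riesz}
\Big\|\sum_{j,k}a_{jk}e_{jk}\Big\|^2\le\frac{|a|^2}{\tau},\qquad\tau:=\frac{\delta^{2-2\alpha}}{16\pi^2}.
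\end{equation}
For $\alpha=0$ we simply have $e_{jk}=-\varphi_{jk}'$. Let $Z_j:=(\int\varphi_{jk}\,dX)_{k\le4}$ and $\psi(z):=z/(1+|z|^2)$ for $z\in\R^4$. Our estimator is
\[
\xi:=X-\tau\sum_{j,k}\psi_k(Z_j)\,e_{jk}.
\]
Fix $u\in\Theta_\Lambda$ and put $N_j:=(\int\varphi_{jk}\,dX^u)_{k\le4}=(\ang{e_{jk},X^u})_{k\le 4}$. By \eqref{eq:riesz},
\begin{equation}\label{eq:excess}
R(u,\xi)-\rho\le\tau\sum_j\E^u\big[\,|\psi(Z_j)|^2-2\,\psi(Z_j)\cdot N_j\,\big].
\end{equation}

Fix $j$. Under $\p^u$, the vector $N_j$ is standard Gaussian and independent of the process $X^u-\sum_kN_{jk}\int_0^\cdot\varphi_{jk}\,dt$. We freeze this process and regard $X$ as a function of $N_j$, through \eqref{eq:sde}. A change of $N_j$ by $a\in\R^4$ does not affect $X^u$ or $X$ before $t_{j-1}$, and it changes $X^u$ by at most $\sqrt\delta\,|a|$. The maximal change $m$ of $X$ on $I_j$ then satisfies $m\le\sqrt\delta\,|a|+\Lambda\delta m$, so $m\le\frac54\sqrt\delta\,|a|$. By Bessel's inequality, the vector
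\[
Z_j-N_j=\Big(\int_{I_j}\varphi_{jk}(t)F(t,X)\,dt\Big)_{k\le4}
\]
changes by at most $\sqrt\delta\,\Lambda m\le|a|/4$. Thus $N_j\mapsto Z_j$ is Lipschitz, and its Jacobian is a.e.\ of the form $\mathrm{Id}+A$, where $A$ has operator norm at most $1/4$.

The symmetric matrix $(1+|z|^2)\nabla\psi(z)$ has eigenvalues $1,1,1$ and $(1-|z|^2)/(1+|z|^2)$. Its trace is therefore at least $2$, and its trace norm is at most $4$. Gaussian integration by parts gives
\[
\E^u[\,\psi(Z_j)\cdot N_j\,]=\E^u\big[\operatorname{trace}\big(\nabla\psi(Z_j)(\mathrm{Id}+A)\big)\big]\ge\E^u\Big[\frac1{1+|Z_j|^2}\Big].
\]
Since $|\psi(z)|^2\le(1+|z|^2)^{-1}$, inequality \eqref{eq:excess} yields
\[
\rho-R(u,\xi)\ge\tau\sum_j\E^u\Big[\frac1{1+|Z_j|^2}\Big]>0 .
\]
For $u=0$, Jensen's inequality shows that each expectation is at least $1/5$. The gain is then at least $n\tau/5=T\delta^{1-2\alpha}/(80\pi^2)$, and we conclude because $\delta\ge1/(6\Lambda)$.
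\end{proof}

The drifts used for Theorem \ref{teo:main} have Lipschitz constants exponential in $\lambda$. To obtain the right order in (ii), we restart them along a randomly translated grid.

\begin{proof}[Proof of (ii)]
Let $u\in\Theta_{\Lambda/30}$ be given by $F$, and put $W:=X^u$, $g:=\xi-X$, $\delta:=16e^2/\Lambda$ and $\lambda:=2/\delta$. Since $R(u,\xi)\le\rho$, we have $\E^u[\|g\|^2]<\infty$. Choose $\sigma$ uniformly in $[0,\delta]$ and cut $[0,T]$ at the points of $\sigma+\delta\mathbb Z$. On each resulting interval, take the shift of Lemma \ref{lem:reflect}, with independent parameters $z_j$ of law $\nu_\lambda$. Let $w$ be the sum of these shifts.

For $0\le t-a\le\delta$, the functional $x\mapsto\int_a^te^{\lambda(t-s)}dx_s$ has Lipschitz constant at most $2e^2$ for the uniform norm on $[0,t]$. That of $x\mapsto\int_a^te^{\lambda(t-s)}F(s,x)\,ds$ is at most $(e^2-1)\Lambda/(30\lambda)$. As a function of $X$, $\dot u_t+\dot w_t$ thus has Lipschitz constant at most
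\[
4\lambda e^2+\frac{(2e^2-1)\Lambda}{30}\le\Lambda .
\]
Hence $u+w\in\Theta_\Lambda$ for all values of $\sigma$ and $(z_j)$.

Let $\bar\E$ refer to the joint law in which $\sigma$ and $(z_j)$ are drawn first, and then $\omega$ is drawn from $\p^{u+w}$. The density of $\p^{u+w}$ with respect to $\p^u$ is the product of the densities $M^{z_j}$, so we can apply \eqref{eq:change} in each variable $z_j$. We find that $(\omega,\sigma)$ has law $\p^u$ times the uniform law, and that given $(\omega,\sigma)$ the terminal values $y_j$ are centred. Two times $t<s$ lie in the same interval with probability $(1-(s-t)/\delta)_+$. Therefore \eqref{eq:backward} gives
\[
\bar\E[\,\dot w_t\,|\,\omega\,]=\int_t^Tk(s-t)\,dW_s,\qquad k(r):=2\lambda e^{-\lambda r}(1-r/\delta)_+ .
\]
Put $K(r):=\int_r^\infty k(s)\,ds$. As $\lambda\delta=2$, we have $K(0)=1+e^{-2}$. Integrating in $t$, by the stochastic Fubini theorem,
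\[
\bar\E[\,w\,|\,\omega\,]=(1+e^{-2})\,W+V,\qquad V_t:=\int_t^TK(s-t)\,dW_s-\int_0^TK(s)\,dW_s .
\]
The function $K$ takes values in $[0,2]$, vanishes after $\delta$ and is $(4/\delta)$-Lipschitz. By It\^o's isometry, $\E^u[|V_t-V_s|^2]$ is bounded both by $16\delta$ and by $4|t-s|+16|t-s|^2/\delta$, hence by $20\min\{|t-s|,\delta\}$. Since $V_0=0$, it follows that $\E^u[\|V\|^2]\le C'_\alpha T\delta^{1-2\alpha}$, where $C'_0=20$ and $C'_\alpha=20/(\alpha(1-2\alpha))$ for $\alpha>0$.

Under each $\p^{u+w}$, the process $W-w$ is a Brownian motion. Averaging the hypothesis, we obtain
\[
\rho\ge\bar\E\big[\,\|g+W-w\|^2\,\big]=\rho+\E^u\big[\,\|g\|^2-2\ang{g,V}-2e^{-2}\ang{g,W}\,\big].
\]
As $\|g\|^2-2\ang{g,V}\ge-\|V\|^2$, we conclude that
\[
\rho-R(u,\xi)\le-2\,\E^u[\,\ang{g,W}\,]\le e^2\,\E^u[\,\|V\|^2\,]\le e^2\,C'_\alpha\,T\,(16e^2/\Lambda)^{1-2\alpha}.\qedhere
\]
\end{proof}

\begin{oss}
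Theorem \ref{teo:lip} determines the best gain at the origin only up to a factor depending on $\alpha$. We do not know its exact asymptotic constant, nor its order for $p\ne2$.
\end{oss}

\begin{thebibliography}{FWY99}

\bibitem[ABZ20]{ABZ20} B.~Acciaio, J.~Backhoff-Veraguas and A.~Zalashko, \emph{Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization}, Stochastic Process. Appl. 130 (2020).

\bibitem[BL18]{BL18} M.~Beiglb\"ock and D.~Lacker, \emph{Denseness of adapted processes among causal couplings}, arXiv:1805.03185.

\bibitem[BW83]{BW83} J.~Berger and R.~Wolpert, \emph{Estimating the mean function of a Gaussian process and the Stein effect}, J. Multivariate Anal. 13 (1983).

\bibitem[Bly51]{Bly51} C.~R.~Blyth, \emph{On minimax statistical decision procedures and their admissibility}, Ann. Math. Statist. 22 (1951).

\bibitem[CL24]{CL24} R.~Cont and F.~R.~Lim, \emph{Causal transport on path space}, arXiv:2412.02948.

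\bibitem[DS23]{DS23} A.~Derumigny and J.~Schmidt-Hieber, \emph{On lower bounds for the bias-variance trade-off}, Ann. Statist. 51 (2023).

\bibitem[\'Eme05]{Eme05} M.~\'Emery, \emph{On certain almost Brownian filtrations}, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005).

\bibitem[FWY99]{FWY99} H.~F\"ollmer, C.-T.~Wu and M.~Yor, \emph{Canonical decomposition of linear transformations of two independent Brownian motions motivated by models of insider trading}, Stochastic Process. Appl. 84 (1999).

\bibitem[Jac85]{Jac85} J.~Jacod, \emph{Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov}, Lecture Notes in Math. 1118, Springer, 1985.

\bibitem[JS61]{JS61} W.~James and C.~Stein, \emph{Estimation with quadratic loss}, Proc. 4th Berkeley Sympos. Math. Statist. Probab., Vol.~I, 1961.

\bibitem[JY90]{JY90} T.~Jeulin and M.~Yor, \emph{Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires}, S\'eminaire de Probabilit\'es XXIV, Springer, 1990.

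\bibitem[KS91]{KS91} I.~Karatzas and S.~E.~Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem[Kuh53]{Kuh53} H.~W.~Kuhn, \emph{Extensive games and the problem of information}, Contributions to the Theory of Games II, Princeton Univ. Press, 1953.

\bibitem[LS50]{LS50} E.~L.~Lehmann and H.~Scheff\'e, \emph{Completeness, similar regions, and unbiased estimation I}, Sankhy\=a 10 (1950).

\bibitem[LP24]{LP24} M.~Lifshits and A.~Podchishchailov, \emph{Asymptotic distribution of the derivative of the taut string accompanying Wiener process}, arXiv:2411.04690.

\bibitem[LS15]{LS15} M.~Lifshits and E.~Setterqvist, \emph{Energy of taut strings accompanying Wiener process}, Stochastic Process. Appl. 125 (2015).

\bibitem[LB93]{LB93} R.~C.~Liu and L.~D.~Brown, \emph{Nonexistence of informative unbiased estimators in singular problems}, Ann. Statist. 21 (1993).

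\bibitem[Low95]{Low95} M.~G.~Low, \emph{Bias-variance tradeoffs in functional estimation problems}, Ann. Statist. 23 (1995).

\bibitem[MPT17]{MPT17} E.~Musta, M.~Pratelli and D.~Trevisan, \emph{Functional Cram\'er-Rao bounds and Stein estimators in Sobolev spaces, for Brownian motion and Cox processes}, J. Multivariate Anal. 154 (2017). Numbering as in arXiv:1507.01494.

\bibitem[PR08]{PR08} N.~Privault and A.~R\'eveillac, \emph{Stein estimation for the drift of Gaussian processes using the Malliavin calculus}, Ann. Statist. 36 (2008).

\bibitem[Ste81]{Ste81} C.~Stein, \emph{Estimation of the mean of a multivariate normal distribution}, Ann. Statist. 9 (1981).

\end{thebibliography}
\end{document}
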